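# The Price of Equal Spacing in Dense Charging Station Layouts for Electric Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract**

An electric vehicle that could recharge anywhere would divide its trip into equal legs. With finitely many stations it may pay more, and we call the difference its regret. In this paper, we ask where $n$ identical stations should be placed on a road of length $H$ to minimize the worst-case regret in the deterministic model of Sweda, Dolinskaya, and Klabjan. Trips start at a common point and have arbitrary destinations, and ideal leg lengths range over an interval $[a,b]$ while staying a fixed margin below battery capacity. Let $h=H/n$, and let $K=\lfloor H/a\rfloor$ be the largest number of legs. For smooth recharging costs, suitably normalized, closely spaced equidistant stations have regret $(K+O(1))h^2/4$. We show that when $K$ is large and $n$ is sufficiently large in terms of $K$, the least possible regret is $(1+o(1))h^2/4$. For linear overcharging costs, the gain in the same regime is also of order $K$. Our layouts are built from geometric progressions tuned like equal-tempered musical scales. For smooth costs and sufficiently large $n$, regret $O(h^2)$ remains attainable with any finite set of entry points, but every layout has regret at least of order $K^{0.19}h^2$ if vehicles may enter anywhere.

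**Keywords:** electric vehicles; charging station location; convex recharging cost; Diophantine approximation; arithmetic Kakeya problem

## 1 Introduction

A charging corridor outlives the electric vehicles (EVs) for which it was planned. Batteries differ in capacity and charging behavior, drivers differ in how much they dislike stopping, and destinations are not known in advance. Equal spacing is the natural response to this uncertainty, since it minimizes the largest distance between a desired stop and a station.

A driver, however, does not need a station at any particular place. Recharging costs depend on the distances between consecutive stops, so what a driver needs is a chain of stations with the right step length. If that length falls halfway between two multiples of the spacing, then equidistant stations force a rounding error on every leg.

Sweda et al. (2017a) derive optimal recharging policies both for equidistant stations and for a road on which charging is possible everywhere, and they note that the second case is the limit of the first. We ask whether equidistant stations are an efficient way to approach that limit. They are not. With a common entry point and enough stations, one layout can serve a continuum of vehicle types and destinations at the cost of roughly one rounding error per trip, however many stops the trip has.

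Write $h$ for the average spacing and $K$ for the largest number of legs. For deterministic travel, identical stations, and trips on which battery capacity is not binding, we contribute: *(i)* the asymptotically exact optimal regret for smooth costs, which is $K$ times smaller than that of equal spacing, when there is one entry point and the number of stations is large in terms of $K$; *(ii)* the optimal regret in the same regime, asymptotically within a factor of $4.16$, for linear overcharging costs; *(iii)* for smooth costs and a single vehicle type, a layout with regret $O(h^2)$ whenever the number of stations exceeds a constant multiple of $K$; *(iv)* for smooth costs and sufficiently many stations, regret $O(h^2)$ with any finite set of entry points; and *(v)* a lower bound showing that this fails when entry points form a continuum.

Section 2 reviews related work. Section 3 formulates the layout problem and analyzes equal spacing, and Section 4 constructs the improved layouts. Section 5 treats the extensions, and Section 6 concludes. Proofs are collected in Appendix A1.

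## 2 Literature review

Research on recharging policies usually takes the stations as given. Sweda et al. (2017a) combine a fixed stopping cost with a convex overcharging cost, and we use their model together with their Lemma 1 and Theorem 1. Other work treats uncertain station availability (Sweda et al. (2017b)), routing with nonlinear charging functions (Montoya et al. (2017)), and minimum-cost plans in general networks (Dorfman et al. (2024)).

Station location is commonly modeled as a choice among finitely many sites for finitely many trips, as in Kuby and Lim (2005). De Vries and Duijzer (2017) allow random driving ranges, and Pagnier et al. (2026) plan for several truck types under uncertainty. Analytical corridor models, such as those of Nie and Ghamami (2013) and Chen et al. (2017), take the stations to be evenly spaced. We know of no earlier bound on the best regret attainable with a given number of stations.

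Our problem amounts to finding a small set that contains many approximate arithmetic progressions. Unions of exact progressions are studied by Gilboa and Pinchasi (2014) and Green and Ruzsa (2019). One could start from a fine equidistant grid and delete the points that no required progression from the origin visits, but by the divisor estimates of Ford (2008) this saves only a small power of $\ln K$. Our lower bounds in Section 5.3 apply the sum-difference inequalities of Katz and Tao (1999, 2002), following the slicing idea of Bourgain (1999).

The tools in our constructions are classical. Geometric grids of reorder intervals are familiar in lot sizing (Roundy (1985)). Tuning a geometric progression so that it nearly contains the small integers is the principle of equal temperament (Benson (2006)). Approximating all rays from a point by a tree appears in work on digital rays (Chun et al. (2009)). Lemma 4 is a variant of the Rokhlin lemma for amenable groups (Ornstein and Weiss (1980)), which we prove using the min-hash device of Broder (1997).

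## 3 Station layout problem

Consider a road $[0,H]$, with distance measured in units of energy. A *layout* is a nonempty finite set $S\subset(0,H]$ of stations. Vehicles enter at $0$ with an empty battery and use a charger there that is not counted in $S$.

Following Sweda et al. (2017a), a vehicle has a capacity $q_{max}$, a stopping cost $s$, an energy cost rate $\gamma$, a threshold $\alpha\in(0,1)$, and a convex increasing overcharging cost $f$ with $f(0)=0$. By their Lemma 1, it is optimal to recharge only when the battery is empty. A leg of length $r$ then costs

$$g(r)=s+\gamma r+f\big((r-\alpha q_{max})^+\big),\qquad 0<r\le q_{max},$$

and we set $g(r)=\infty$ for $r>q_{max}$.

A *request* consists of a vehicle and a destination $z\in(0,H]$. Its cost $C(S)$ is the minimum of $\sum_t g(x_t-x_{t-1})$ over increasing sequences from $0$ to $z$ whose interior points lie in $S$. By their Theorem 1, its cost under continuous charging is

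$$D=\min_{\xi\in\mathbb N}\ \xi\, g(z/\xi). \tag{1}$$

The *regret* of the request is $C(S)-D$.

Fix $0<a<b$ and a margin $0<\delta\le a/2$. Assume that $K=\lfloor H/a\rfloor\ge4$, and write $h=H/n$ when $n$ stations are available. Unless stated otherwise, constants in $O(\cdot)$ depend only on $b/a$.

**Definition 1** *Let $p\in\{1,2\}$. A request has **order $p$** if some minimizer $\xi$ in (1) has leg length $\ell=z/\xi\in[a,b]$ and, for some $\lambda$,*

$$g(r)\le g(\ell)+\lambda(r-\ell)+|r-\ell|^p\qquad\text{whenever }|r-\ell|\le\delta. \tag{2}$$

*We let $R_p(S)$ be the supremum of the regret over requests of order $p$, and we set $R_p^*(n)=\inf_{|S|\le n}R_p(S)$.*

Condition (2) requires $\ell+\delta\le q_{max}$. Given this margin, it holds with $p=1$ for a linear overcharging cost of slope at most $2$, and with $p=2$ when $g$ is twice differentiable with $g''\le2$ on $[\ell-\delta,\ell+\delta]$. Other bounds on the slope or curvature only rescale the regret.

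The problem is easy when the destination is known, since the fewer than $K^2/2$ points $tz/\xi$ with $1\le t<\xi\le K$ give zero regret to all of these vehicles. The difficulty lies in serving every destination at once.

### 3.1 Properties of station layouts

We first remove the vehicle parameters from the problem. A *trip* is a pair $(\ell,\xi)$ with $\ell\in[a,b]$, $\xi\in\mathbb N$, and $\xi\ell\le H$. A *plan* for it is a sequence with $x_0=0$, $x_\xi=\xi\ell$, and $x_1,\dots,x_{\xi-1}\in S$. The *errors* $e_t=x_t-x_{t-1}-\ell$ of a plan sum to zero. Define the *mismatch* by

$$\Delta_p(S;\ell,\xi)=\min_{\text{plans}}\sum_{t=1}^{\xi}|e_t|^p,\qquad \Delta_p(S)=\sup_{(\ell,\xi)}\Delta_p(S;\ell,\xi),\qquad \Delta_p^*(n)=\inf_{|S|\le n}\Delta_p(S).$$

The next lemma shows that regret and mismatch coincide as soon as either is small.

**Lemma 1** *Let $\varepsilon_0=\min\{\delta^p,a^p/(2K)\}$. Every layout satisfies $\min\{R_p(S),\varepsilon_0\}=\min\{\Delta_p(S),\varepsilon_0\}$.*

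*Proof.* See Appendix A1. ■

We therefore state our results in terms of mismatch. Let $E_n=\{h,2h,\dots,nh\}$ be the equidistant layout.

**Theorem 1** *(a) If $h\le\min\{a/K,\,b-a\}$, then*

$$(K-2)(h/2)^p\le\Delta_p(E_n)\le(K+2)(h/2)^p.$$

*(b) Let $H_0=b+ab/(b-a)$. If $H>H_0$, then for every $n$,*

$$\Delta_1^*(n)\ge(1-H_0/H)\,h\qquad\text{and}\qquad\Delta_2^*(n)\ge(1-H_0/H)^2\,h^2/4.$$

*Proof.* See Appendix A1. ■

The two parts differ by a factor of order $K$. Part (b) accounts only for the last stop of a trip, so one might expect it to be weak. We next show that it has the right order for large $n$.

## 4 Solution methods

### 4.1 Tempered progressions

The ideal stops $\ell,2\ell,3\ell,\dots$ of a trip are the harmonics of $\ell$. A set that is nearly closed under multiplication by $2,3,\dots,K$ lets a driver round $\ell$ once and then find a station at every multiple. Some geometric progressions have this property. On a piano, for example, twelve steps multiply the frequency by $2$, and nineteen steps multiply it by about $2.997$.

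**Definition 2** *A real number $T\ge K^3$ is **tempered** if $T\ln t$ is within $K^{-2}$ of an integer for each $t=1,\dots,K$.*

**Lemma 2** *There is a tempered number $T\le\exp(O(K))$. Moreover, there is a length $L_K$ such that every interval of that length in $[K^3,\infty)$ contains a tempered number.*

*Proof.* See Appendix A1. ■

Fix a tempered $T$, call the points $\exp(i/T)$ with $i\in\mathbb Z$ *anchors*, and put

$$\theta=\exp(1/T)-1,\qquad w=\theta H.$$

The gap after an anchor $m$ is $\theta m$, so the anchors alone are too sparse at the far end of the road. We fill the gaps with stations that a driver can reach by drifting slowly away from the anchors.

An *offset* is a continuous piecewise linear function $\psi$ on $[0,H]$ with $\psi(0)=0$ and slopes in $[0,\theta]$. A finite family $\Psi$ of offsets defines the layout

$$S(\Psi)=\{m+\psi(m):\ m\in[a/2,H]\text{ an anchor},\ \psi\in\Psi\}\cap(0,H].$$

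**Lemma 3** *Given a trip $(\ell,\xi)$, write $\ell=(1+u)\ell_0$ with $\ell_0$ an anchor and $0\le u<\theta$, and let $y=(\xi-1)\ell_0$. For every $\psi\in\Psi$,*

$$\Delta_p(S(\Psi);\ell,\xi)^{1/p}\le\left(b^{p-1}\int_0^y|\psi'(x)-u|^p\,dx+|\psi(y)-uy|^p\right)^{1/p}+\frac{4w}{K}. \tag{3}$$

*Proof.* See Appendix A1. ■

The integral measures the drift along the way, and the term after it measures the error on the last leg. It remains to choose a small family of offsets that controls both.

### 4.2 Layout for smooth costs

When $p=2$, a drift spread over many legs is almost free. We take

$$J=\lceil(K\ln K)^{1/3}\rceil,\qquad d=w/J,\qquad \psi_j(x)=\min\{\theta x,\,jd\}\quad(j=0,\dots,J). \tag{4}$$

The resulting layout is simple: *place stations at spacing $d$, but restart the count at every anchor.* For large $K$, almost all gaps equal $d$. The occasional short gaps account for the entire improvement.

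**Theorem 2** *For all $n$ sufficiently large in terms of $K$, and also for some $n\le\exp(O(K))$,*

$$\Delta_2^*(n)\le\Big(1+O\big(K^{-1/3}\ln^{2/3}K\big)\Big)\frac{h^2}{4}.$$

*Proof.* See Appendix A1. ■

### 4.3 Layout for linear overcharging costs

When $p=1$, spreading out a drift does not make it cheaper. We instead let the driver refine the leg length by one binary digit each time the distance traveled quadruples.

Let $J=\lceil\log_4(2H/a)\rceil$ and $z_j=4^{j-J}H$. For $u\in[0,\theta)$, divide $[0,\theta)$ into $2^j$ equal half-open intervals, and let $u_j$ be the midpoint of the one containing $u$. Define $\psi_u$ by

$$\psi_u'=u_0\ \text{ on }(0,z_0),\qquad \psi_u'=u_j\ \text{ on }(z_{j-1},z_j)\quad(j=1,\dots,J). \tag{5}$$

**Theorem 3** *For all $n$ sufficiently large in terms of $K$, and also for some $n\le\exp(O(K))$,*

$$\Delta_1^*(n)\le\big(6\ln2+O(K^{-1/2})\big)\,h.$$

*Proof.* See Appendix A1. ■

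For large $n$, Theorem 1(a) gives $\Delta_p(E_n)<\varepsilon_0$. Lemma 1 then converts Theorems 1–3 into our main conclusion.

**Corollary 1** *Fix $a$, $b$, and $\delta$. As $K\to\infty$, with $n$ sufficiently large in terms of $K$,*

$$R_2^*(n)=(1+o(1))\frac{h^2}{4},\qquad\frac{R_2(E_n)}{R_2^*(n)}=(1+o(1))\,K,$$

*and*

$$\frac{(1-o(1))\,K}{12\ln2}\le\frac{R_1(E_n)}{R_1^*(n)}\le\frac{(1+o(1))\,K}{2}.$$

To match the regret of these layouts, equal spacing needs about $\sqrt K$ times as many stations when $p=2$, and on the order of $K$ times as many when $p=1$.

## 5 Model extensions

We now consider (i) a single vehicle type, (ii) finitely many entry points, and (iii) a continuum of entry points.

### 5.1 Single vehicle type

Tuning is needed because different vehicles reach the same stretch of road after different numbers of stops. For a single vehicle it can be avoided.

Suppose that $g(r)/r$ is minimized at $\ell^*\in[a,b]$. The function $\xi\mapsto\xi g(z/\xi)$ is convex and is minimized over the positive reals at $z/\ell^*$. Every destination therefore has an optimal number of legs satisfying

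$$\xi\,|\ell-\ell^*|\le\ell^*. \tag{6}$$

For small $h$, the argument for Theorem 1(a) shows that $E_n$ still has mismatch of order $Kh^2$ on trips satisfying (6).

**Theorem 4** *There is a constant $c_0$, depending only on $b/a$, such that for every $\ell^*\in[a,b]$ and every $n\ge c_0K$, some layout $S$ with at most $n$ stations has*

$$\Delta_2(S;\ell,\xi)\le\big(1+O(K^{-1/3}\ln K+K/n)\big)\,h^2$$

*for all trips satisfying (6).*

*Proof.* See Appendix A1. ■

### 5.2 Finitely many entry points

We return to a mixed fleet and let vehicles enter at any point of a set $V\subset[0,H)$. As before, the first charge takes place at the point of entry. A trip is now a triple $(o,\ell,\xi)$ with $o\in V$ and $o+\xi\ell\le H$, and its plans run from $o$ to $o+\xi\ell$. Write $\Delta_p^V(S)$ for the worst mismatch and $\Delta_p^V(n)$ for its infimum over $|S|\le n$. Lemma 1 holds with the same proof.

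Building a separate layout for each entry point would multiply the number of stations by $|V|$. In fact, the entry points can share their stations. The ideal stops from $o$ are the images of the first one under the dilations $x\mapsto o+t(x-o)$. Dilations about different centers do not commute, but they generate an amenable group. This yields local coordinates in which, for most trips, all the ideal stops have the same value.

**Lemma 4** *Let $F$ be a finite set of increasing affine maps of $\mathbb R$, and let $\eta>0$. One can assign an increasing affine map $\phi_x$ to each $x\in[0,H]$, with $x\mapsto\phi_x$ constant on each of finitely many intervals partitioning $[0,H]$, so that*

$$B=\{x\in[0,H]:\ \tau(x)\in[0,H]\text{ and }\phi_{\tau(x)}\circ\tau\ne\phi_x\text{ for some }\tau\in F\}$$

*is a finite union of intervals of total length at most $\eta$.*

*Proof.* See Appendix A1. ■

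**Theorem 5** *For fixed $a$, $b$, $H$, and any nonempty finite set $V$,*

$$\limsup_{n\to\infty}\frac{\Delta_2^V(n)}{h^2}\le6\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{\Delta_1^V(n)}{h}\le2(1+\ln K).$$

*Proof.* See Appendix A1. ■

Neither bound depends on the number or positions of the entry points, although the number of stations needed to approach it does.

### 5.3 Unrestricted entry points

Since Theorem 5 is uniform in $V$, one might expect it to extend to an interval of entry points. Additive combinatorics rules this out.

Call $\sigma>1$ a *progression exponent* if there are $k\ge2$ and $c_1$ such that $N\le c_1|A|^\sigma$ whenever a finite set $A\subset\mathbb Z$ contains $k$-term arithmetic progressions with $N$ distinct positive differences. By Katz and Tao (2002), every $\sigma$ greater than the root $1.67513\ldots$ of $x^3-4x+2$ is a progression exponent. The arithmetic Kakeya conjecture asserts that every $\sigma>1$ is one. See Green and Ruzsa (2019, Sections 1 and 2) for these formulations.

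**Theorem 6** *Let $\sigma$ be a progression exponent. There are $c>0$ and $K_0$, depending only on $\sigma$ and $b/a$, such that the following hold whenever $K\ge K_0$ and $Kh\le b-a$.*

*(a) If $V\supseteq[0,b]$, then*

$$\Delta_1^V(n)\ge cK^{1/\sigma}h\qquad\text{and}\qquad\Delta_2^V(n)\ge c^2K^{2/\sigma-1}h^2.$$

*(b) With the single entry point $0$,*

$$\Delta_p^*(n)\ge c^pKh^p\,(K/n)^{p(\sigma-1)}\qquad(p=1,2).$$

*Proof.* See Appendix A1. ■

Taking $\sigma=1.676$ in part (a) gives unconditional lower bounds of order $K^{0.59}h$ and $K^{0.19}h^2$.

For comparison, rounding every stop gives $\Delta_p^V(E_n)\le Kh^p$. If the arithmetic Kakeya conjecture is true, then equal spacing is optimal up to a factor $K^{o(1)}$ in part (a), and also in part (b) when $n$ is polynomial in $K$. Under that conjecture, the threshold on $n$ in Corollary 1 cannot be made polynomial.

## 6 Conclusions and future work

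In this paper, we determine how closely a dense layout of charging stations can imitate continuous charging. With a common entry point and sufficiently many stations, equal spacing loses a factor proportional to the number of stops, and for smooth costs we identify that factor asymptotically. For smooth costs, a gain of the same order survives any finite number of entry points but not a continuum of them.

These results concern additive regret in dense layouts. For mixed fleets our guarantees require very many stations, and we make no claim about savings on existing corridors. Computing optimal layouts for moderate $n$ and $K$ would be a natural next step. Three analytical gaps also remain: the constant between $1$ and $6\ln2$ for linear overcharging costs, the need for the logarithm in Theorem 5, and the true exponent of $K$ for unrestricted entry.

## References

- Benson, D. J. (2006). *Music: A mathematical offering*. Cambridge University Press.
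- Bourgain, J. (1999). On the dimension of Kakeya sets and related maximal inequalities. *Geometric and Functional Analysis*, 9, 256-282.
- Broder, A. Z. (1997). On the resemblance and containment of documents. *Proceedings of Compression and Complexity of Sequences*, 21-29.
- Chen, Z., Liu, W., & Yin, Y. (2017). Deployment of stationary and dynamic charging infrastructure for electric vehicles along traffic corridors. *Transportation Research Part C*, 77, 185-206.
- Chun, J., Korman, M., Nöllenburg, M., & Tokuyama, T. (2009). Consistent digital rays. *Discrete & Computational Geometry*, 42, 359-378.
- de Vries, H., & Duijzer, E. (2017). Incorporating driving range variability in network design for refueling facilities. *Omega*, 69, 102-114.
- Dorfman, D., Kaplan, H., Tarjan, R. E., Thorup, M., & Zwick, U. (2024). Minimum-cost paths for electric cars. arXiv:2403.16936.
- Følner, E. (1955). On groups with full Banach mean value. *Mathematica Scandinavica*, 3, 243-254.
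- Ford, K. (2008). The distribution of integers with a divisor in a given interval. *Annals of Mathematics*, 168, 367-433.
- Gilboa, S., & Pinchasi, R. (2014). On the union of arithmetic progressions. *SIAM Journal on Discrete Mathematics*, 28, 1062-1073.
- Green, B., & Ruzsa, I. Z. (2019). On the arithmetic Kakeya conjecture of Katz and Tao. *Periodica Mathematica Hungarica*, 78, 135-151.
- Katz, N. H., & Tao, T. (1999). Bounds on arithmetic projections, and applications to the Kakeya conjecture. *Mathematical Research Letters*, 6, 625-630.
- Katz, N. H., & Tao, T. (2002). New bounds for Kakeya problems. *Journal d'Analyse Mathématique*, 87, 231-263.
- Kuby, M., & Lim, S. (2005). The flow-refueling location problem for alternative-fuel vehicles. *Socio-Economic Planning Sciences*, 39, 125-145.
- Montoya, A., Guéret, C., Mendoza, J. E., & Villegas, J. G. (2017). The electric vehicle routing problem with nonlinear charging function. *Transportation Research Part B*, 103, 87-110.
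- Nie, Y., & Ghamami, M. (2013). A corridor-centric approach to planning electric vehicle charging infrastructure. *Transportation Research Part B*, 57, 172-190.
- Ornstein, D. S., & Weiss, B. (1980). Ergodic theory of amenable group actions. I: The Rohlin lemma. *Bulletin of the American Mathematical Society*, 2, 161-164.
- Pagnier, C., Holen, T. G., de Lange, T. H., Levin, P., Bakker, S. J. S., & Schütz, P. (2026). Charging station location planning for electric trucks under demand and grid uncertainty. arXiv:2603.01782.
- Roundy, R. (1985). 98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems. *Management Science*, 31, 1416-1430.
- Sweda, T. M., Dolinskaya, I. S., & Klabjan, D. (2017a). Optimal recharging policies for electric vehicles. *Transportation Science*, 51, 457-479.
- Sweda, T. M., Dolinskaya, I. S., & Klabjan, D. (2017b). Adaptive routing and recharging policies for electric vehicles. *Transportation Science*, 51, 1326-1348.

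## Appendix A1: Supplemental proofs

Trips with one leg have zero mismatch, so we assume $\xi\ge2$ when constructing plans.

### Proof of Lemma 1

Suppose that $\Delta_p(S)<\varepsilon_0$, and take a request of order $p$ with trip $(\ell,\xi)$. The errors of a best plan satisfy $|e_t|<\delta$, so the plan is increasing. Summing (2) over its legs and using $\sum_te_t=0$ gives $C(S)\le D+\Delta_p(S)$. Hence $R_p(S)\le\Delta_p(S)$.

Conversely, suppose that $R_p(S)<\varepsilon_0$, and take a trip $(\ell,\xi)$. Consider the request with $z=\xi\ell$, $q_{max}=2\ell$, $\gamma=0$, and

$$(\alpha,\,s,\,f(x))=\begin{cases}(1/2,\ \ell,\ 2x),&p=1\\(1/4,\ 3\ell^2/4,\ x^2),&p=2.\end{cases}$$

Then $g(r)-\ell^{p-1}r$ equals $|r-\ell|^p$ on $[\ell/2,2\ell]$, and it is at least $(\ell/2)^p\ge\varepsilon_0$ for $r<\ell/2$. Thus $D=\ell^{p-1}z$, and the request has order $p$.

Let $r_1,\dots,r_\zeta$ be the legs of an optimal policy on $S$. Its regret is below $\varepsilon_0$, so every $r_t\ge\ell/2$, and therefore $\zeta\le2K$. It follows that

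$$\varepsilon_0>C(S)-D=\sum_{t=1}^\zeta|r_t-\ell|^p\ge\frac{|\xi-\zeta|^p\ell^p}{\zeta^{p-1}}\ge|\xi-\zeta|^p\frac{a^p}{2K}.$$

This forces $\zeta=\xi$, so $\Delta_p(S;\ell,\xi)\le R_p(S)$. Hence $\Delta_p(S)\le R_p(S)$, and the two implications prove the lemma.

### Proof of Lemma 2

Let $\pi(K)$ be the number of primes up to $K$. By Dirichlet's simultaneous approximation theorem, there is an integer $1\le q\le K^{3\pi(K)}$ such that $qK^3\ln t$ is within $K^{-3}$ of an integer for every prime $t\le K$. Each integer $t\le K$ has at most $K$ prime factors counted with multiplicity, so $T=qK^3$ is tempered. Chebyshev's bound $\pi(K)=O(K/\ln K)$ gives $T\le\exp(O(K))$.

Next, let $\omega(T)=(T\ln t)_{t\le K}\in(\mathbb R/\mathbb Z)^K$. The image of $\omega$ is totally bounded, so there are finitely many reals $T_i$ such that every $\omega(T)$ is coordinatewise within $K^{-2}$ of some $\omega(T_i)$. For that $i$, the number $T-T_i$ is tempered whenever it is at least $K^3$. We may take $L_K=2\max_i|T_i|+1$.

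### Proof of Lemma 3

Set $\tilde x_t=t\ell_0+\psi(t\ell_0)$ for $0\le t<\xi$, and set $\tilde x_\xi=\xi\ell$. The errors of this sequence are

$$\tilde e_t=\int_{(t-1)\ell_0}^{t\ell_0}(\psi'(x)-u)\,dx\quad(t<\xi),\qquad\tilde e_\xi=uy-\psi(y).$$

By Hölder's inequality and $\ell_0\le b$, their $p$-norm is at most the first term on the right side of (3).

For $1\le t<\xi$, Definition 2 provides an anchor $m_t=t\ell_0\exp(\eta_t/T)$ with $|\eta_t|\le K^{-2}$. Convexity gives $|\exp(\eta_t/T)-1|\le|\eta_t|\theta$, so $|m_t-t\ell_0|\le w/K^2$.

Since $\theta\le2K^{-3}$ and $K\ge4$, we have $w\le a/4$. Also $a/(1+\theta)\le t\ell_0\le H-a$. Therefore $m_t\in[a/2,H-a/2]$, and $x_t=m_t+\psi(m_t)$ belongs to $S(\Psi)$.

Finally, $|x_t-\tilde x_t|\le2w/K^2$. Each replacement of $\tilde x_t$ by $x_t$ changes two errors, so the error vector changes by at most $4w/K$ in the $1$-norm, and hence in the $p$-norm.

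### Proof of Lemma 4

The increasing affine maps form a solvable group, which is amenable as a discrete group. By the criterion of Følner (1955), for any $\eta'>0$ there is a nonempty finite set $W$ of such maps with

$$|W\cap W\tau|\ge(1-\eta')\,|W\cup W\tau|\qquad\text{for all }\tau\in F,$$

where $W\tau=\{\phi\circ\tau:\phi\in W\}$.

Partition $\mathbb R$ into cells of length $\varepsilon$, and give the cells independent uniform marks in $[0,1]$. Let $\phi_x$ be the $\phi\in W$ for which the cell containing $\phi(x)$ has the smallest mark, breaking ties by a fixed order on $W$. This assignment is constant on each of finitely many intervals partitioning $[0,H]$, so $B$ is a finite union of intervals.

Fix $\tau\in F$ and $x$ with $x,\tau(x)\in[0,H]$. Suppose that the points $\phi(x)$, for $\phi\in W\cup W\tau$, lie in distinct cells. The map with the smallest mark is then uniformly distributed on $W\cup W\tau$. With probability at least $1-\eta'$ it lies in $W\cap W\tau$, in which case it equals both $\phi_x$ and $\phi_{\tau(x)}\circ\tau$.

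Distinct affine maps agree at no more than one point. The set of $x\in[0,H]$ for which the cells are not distinct therefore has measure tending to zero with $\varepsilon$. Taking $\eta'=\eta/(2|F|H)$ and $\varepsilon$ small makes the expected length of $B$ at most $\eta$, so some choice of marks has the required property.

### Proof of Theorem 1

(a) Choose $\ell\in[a,a+h]$ to be an odd multiple of $h/2$. Then $\ell\le b$ and $(K-1)\ell\le Ka\le H$, so $(\ell,K-1)$ is a trip. In any plan, its first $K-2$ legs are multiples of $h$, and each has $|e_t|\ge h/2$. This gives the lower bound.

For the upper bound, write $\ell=(i+\chi)h$ with $i$ an integer and $0\le\chi<1$. Round each $t\ell$ with $1\le t<\xi$ to the nearest multiple of $h$, rounding ties upward. Each of the first $\xi-1$ legs has length $ih$ or $(i+1)h$, and the number of longer legs is within $1/2$ of $(\xi-1)\chi$. Also $|e_\xi|\le h/2$. Hence

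$$h^{-p}\sum_t|e_t|^p\le(\xi-1)\big[\chi(1-\chi)^p+(1-\chi)\chi^p\big]+\tfrac12+2^{-p}.$$

The bracket is at most $2^{-p}$ for $p=1,2$, so the right side is at most $(K+2)2^{-p}$.

(b) Let $|S|\le n$. The interval $[ab/(b-a),\,H-b]$ has length $H-H_0$, so it contains a point $y$ at distance at least $(H-H_0)/(2n)$ from $S$. The interval $[y/b,y/a]$ has length at least $1$ and thus contains a positive integer $t$.

The pair $(y/t,\,t+1)$ is a trip whose last ideal stop is $y$. Every plan for it has $|e_{t+1}|\ge(H-H_0)/(2n)$, which proves the bound for $p=2$. The other errors sum to $-e_{t+1}$, so the total absolute error is at least twice this amount, which proves the bound for $p=1$.

### Proof of Theorem 2

Let $T$ be tempered, and let $S$ be the layout given by (4). Note that $1\le\theta T\le1+K^{-3}$.

An anchor $m$ contributes the points $m+jd$ with $jd<\theta m$, and possibly the next anchor. There are at most $T\ln(2K+2)+1$ anchors in $[a/2,H]$, and their gaps $\theta m$ sum to at most $(1+\theta)H$. Since $H/d=J/\theta\le JT$ and $J+2\le T$,

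$$|S|\le\frac{(1+\theta)H}{d}+T\ln(2K+2)+2\le\kappa T,\qquad\kappa=J+\ln(2K+2)+1.$$

Given a trip, take $u$ and $y$ as in Lemma 3. As $0\le uy\le Jd$, some $j\in\{0,\dots,J\}$ has $|jd-uy|\le d/2$. Because $uy\le\theta y$, we also have $|\psi_j(y)-uy|\le d/2$. Moreover, $|\psi_j'-u|\le\theta$. By (3),

$$\Delta_2(S)^{1/2}\le\left(\frac{bJ^2d^2}{H}+\frac{d^2}{4}\right)^{1/2}+\frac{4Jd}{K}\le\frac{\kappa'H}{T},\qquad\kappa'=\frac{1+O(J^2/K)}{2J},$$

where $\kappa'$ does not depend on $T$.

By Lemma 2, for every sufficiently large $n$ there is a tempered $T$ with $(1-1/K)n\le\kappa T\le n$. The same inequalities hold for $n=\lceil\kappa T\rceil$ when $T\le\exp(O(K))$ is the number supplied by that lemma. In either case,

$$\Delta_2^*(n)^{1/2}\le\frac{\kappa\kappa'}{1-1/K}\,h=\left(1+O\Big(\frac{\ln K}{J}+\frac{J^2}{K}\Big)\right)\frac h2.$$

The choice of $J$ in (4) gives the stated bound.

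### Proof of Theorem 3

Let $T$ be tempered, and let $S$ be the layout given by (5). The interval $(z_{j-1},z_j]$ contains at most $T\ln4+1$ anchors. For such an anchor $m$, the value $\psi_u(m)$ is determined by $u_j$, so $m$ contributes at most $2^j$ stations. Since $z_0\le a/2$, the anchors $m\le z_0$ contribute at most one station. Therefore

$$|S|\le1+(2^{J+1}-2)(T\ln4+1)\le\kappa T,\qquad\kappa=2^{J+1}(\ln4+K^{-3}).$$

Given a trip, take $u$ as in Lemma 3 and use the offset $\psi_u$. Since $|u_j-u|\le\theta2^{-j-1}$,

$$\int_0^H|\psi_u'-u|\,dx\le\frac{\theta z_0}{2}+\sum_{j=1}^J\frac34z_j\,\theta2^{-j-1}=w\,4^{-J}\Big(\frac34\,2^J-\frac14\Big)\le\frac34\,w2^{-J}.$$

The same quantity bounds $|\psi_u(y)-uy|$. As $2^J=O(\sqrt K)$, inequality (3) gives

$$\Delta_1(S)\le\frac32w2^{-J}+\frac{4w}{K}\le\frac{\kappa'H}{T},\qquad\kappa'=\frac32\,2^{-J}\big(1+O(K^{-1/2})\big).$$

Now $\kappa\kappa'=6\ln2+O(K^{-1/2})$, and we choose $T$ as in the proof of Theorem 2.

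### Proof of Theorem 4

Let $0<d\le a/2$ and $\beta=dK^{-2/3}$. Let $S$ consist of the points of $(0,H]$ of the form

$$t\ell^*+it\beta+\min\{t\beta,\,jd\}\qquad(t,i,j\in\mathbb Z,\ \ 1\le t\le H/\ell^*,\ \ j\ge0) \tag{7}$$

that lie within $\ell^*+d/2$ of $t\ell^*$.

For fixed $t$, at most $(2\ell^*+d)/(t\beta)+1$ of these points lie in $t\ell^*+t\beta\mathbb Z$. The others are at least $d$ apart, so there are at most $(2\ell^*+d)/d+1$ of them. Summing over $t$ gives

$$|S|\le\frac{2H+3bK^{2/3}(1+\ln K)}{d}+3K.$$

Choose $d$ so that the right side equals $n$. For a suitable $c_0$ and $n\ge c_0K$, we have $d\le a/2$ and

$$d=2h\big(1+O(K^{-1/3}\ln K+K/n)\big).$$

Given a trip satisfying (6), write $\ell=\ell^*+i\beta+u$ with $0\le u<\beta$. Choose $j\ge0$ with $|jd-(\xi-1)u|\le d/2$, and let $x_t$ be the point (7) for $1\le t<\xi$. The first $\xi-1$ errors have absolute value at most $\beta$, and $|e_\xi|\le d/2$. In particular the sequence is increasing, so these points lie in $(0,H]$.

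It remains to check the other conditions for membership in $S$. By (6), $(\xi-1)\ell^*\le\xi\ell\le H$. The quantity $x_t-t\ell^*$ is monotone for $0\le t<\xi$, starts at zero, and ends within $d/2$ of $(\xi-1)(\ell-\ell^*)$. Its absolute value is thus at most $\ell^*+d/2$, and $x_t\in S$. The mismatch is at most

$$K\beta^2+d^2/4=(1+4K^{-1/3})\,d^2/4,$$

which proves the theorem.

### Proof of Theorem 5

Fix $\eta>0$, and apply Lemma 4 to the set $F$ of maps $\tau_{o,t}(x)=o+t(x-o)$ with $o\in V$ and $1\le t\le K$.

*A rounding rule.* For $v\in\mathbb R$, define $P_v$ on $(0,\infty)$ by $P_v(2^j)=\lfloor2^jv\rfloor+1/2$ for $j\in\mathbb Z$, with linear interpolation in between. Let $Q_v(\mu)=P_v(\mu)-\mu v$, so that $|Q_v|\le1/2$. The fractional parts of a number and its double differ by at most $1/2$. The slope of $Q_v$ at $\mu\in(2^j,2^{j+1})$ therefore has absolute value at most $2^{-j-1}\le1/\mu$, and

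$$|Q_v(\mu')-Q_v(\mu)|\le\ln(\mu'/\mu)\qquad(0<\mu\le\mu'). \tag{8}$$

Let $0<d\le a$. For $x\in[0,H]$, let $\rho$ be the slope of $\phi_x$, and set

$$v=\phi_x(x),\qquad\mu=\frac1{\rho d},\qquad X(x)=x+d\,Q_v(\mu).$$

*The layout.* We have $\phi_x(X(x))=P_v(\mu)/\mu$. If $2^j\le\mu<2^{j+1}$, this depends on $v$ only through $\lfloor2^{j+1}v\rfloor$. On an interval $I$ where $x\mapsto\phi_x$ is constant, $X$ therefore takes at most $2^{j+1}\rho|I|+2\le2|I|/d+2$ values.

Let $S$ contain all values of $X$, together with all multiples of $d/K$ within distance $d/K$ of $B'=\bigcup_{\tau\in F}\tau(B)$, discarding points outside $(0,H]$. The set $B'$ is a finite union of intervals of total length at most $|F|K\eta$. Hence

$$|S|\le\frac{2H+|F|K^2\eta}{d}+N_0, \tag{9}$$

where $N_0$ does not depend on $d$.

*The plans.* Take a trip $(o,\ell,\xi)$. For $1\le t<\xi$, its ideal stop $y_t=o+t\ell=\tau_{o,t}(y_1)$ lies in $[a,H-a]$, so no point within $d/2$ of it has been discarded.

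If $y_1\in B$, round every $y_t$ to the nearest multiple of $d/K$. These points belong to $S$, and every error has absolute value at most $d/K$. The mismatch is at most $d^p$.

If $y_1\notin B$, then $\phi_{y_t}\circ\tau_{o,t}=\phi_{y_1}$. All the $y_t$ thus have the same value of $v$, and their values of $\mu$ are $t\mu_1$, where $\mu_1$ is the value at $y_1$. Take $x_t=X(y_t)$. The first and last errors have absolute value at most $d/2$. By (8), $|e_{t+1}|\le d\ln(1+1/t)$ for $1\le t\le\xi-2$. The Cauchy–Schwarz inequality gives $\ln^2(1+1/t)\le\int_t^{t+1}x^{-2}dx$.

In both cases, therefore,

$$\sum_te_t^2\le\frac32d^2\qquad\text{and}\qquad\sum_t|e_t|\le(1+\ln K)\,d.$$

For large $n$, choose $d$ so that the right side of (9) equals $n$. Then $d/h\to2+|F|K^2\eta/H$ as $n\to\infty$. Letting $\eta\to0$ completes the proof.

### Proof of Theorem 6

The Cauchy–Schwarz inequality gives $\Delta_2^V(S)\ge\Delta_1^V(S)^2/K$, so it suffices to treat $p=1$. Let $k$ and $c_1$ be the constants associated with $\sigma$. Implied constants below may depend on $\sigma$ and $b/a$. Take $K_0$ large enough that $H>\max\{H_0,\,4kb\}$.

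Let $|S|\le n$ and $\Delta=\Delta_1^V(S)$, with $V=\{0\}$ in part (b). Theorem 1(b) shows that $\Delta>0$. The hypotheses imply $n\ge K$, so both claims hold with $c=1$ if $\Delta>Kh$. We may thus assume that $\varepsilon=\Delta/K\le h$.

*Test trips.* Put $N=K$ in part (a) and $N=\lfloor(b-a)/\varepsilon\rfloor\ge K$ in part (b). The lengths $\ell_j=a+j\varepsilon$, for $1\le j\le N$, lie in $[a,b]$.

Choose $y$ uniformly from $[H/4,H/2]$. For each $j$, let $t=\lfloor y/\ell_j\rfloor$, and let $o=y-t\ell_j$ in part (a) and $o=0$ in part (b). Take the longest trip from $o$ with leg length $\ell_j$, and take its lexicographically first best plan. The interior stops of this plan depend only on $(o,j)$ and are piecewise constant in $o$. Since $t\ge1$ and $o+(t+k)\ell_j\le H$, the points $x_t,\dots,x_{t+k-1}$ belong to $S$.

*Most trips are locally regular.* Let $L=16kb/a$, and call $j$ *good* if

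$$\sum_{i=1}^{k-1}|e_{t+i}|\le L\varepsilon. \tag{10}$$

The absolute errors of each chosen plan sum to at most $K\varepsilon$. For fixed $(o,j)$, inequality (10) can therefore fail for at most $kK/L$ values of $t$. In either part, the set of $y$ for which a given $j$ is not good has length at most $bkK/L\le H/16$, and so it has probability at most $1/4$. By Markov's inequality, with probability at least $1/2$ there are at least $N/2$ good indices.

*These trips use few stations.* For $0\le i<k$, the stop $x_{t+i}$ is within $\Delta$ of $o+(t+i)\ell_j$. It is thus within $r_0$ of $y+ia$, where

$$r_0=(k+1)\Delta\ \text{ in part (a)},\qquad r_0=(k+2)b\ \text{ in part (b)}.$$

Let $S_y$ be the set of stations within $r_0$ of one of the $k$ points $y+ia$. Its expected size is at most $2kr_0n/(H/4)=8kr_0/h$. With probability at least $2/3$, we have $|S_y|\le24kr_0/h$. Fix a $y$ for which this holds and at least $N/2$ indices are good.

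*Rounding to exact progressions.* Let $A$ be the set of integers within $L+k$ of some $x/\varepsilon$ with $x\in S_y$. Then $|A|=O(r_0/h)$. For good $j$ and $0\le i<k$, inequality (10) shows that

$$\lfloor x_t/\varepsilon\rfloor+i\big(\lfloor a/\varepsilon\rfloor+j\big)$$

differs from $x_{t+i}/\varepsilon$ by at most $1+i+L\le L+k$. Hence $A$ contains $k$-term progressions with at least $N/2$ distinct positive differences, and

$$N\le2c_1|A|^\sigma=O\big((r_0/h)^\sigma\big).$$

In part (a), this reads $K=O((\Delta/h)^\sigma)$, so $\Delta\ge cK^{1/\sigma}h$.

In part (b), we have $N\ge(b-a)K/(2\Delta)$ and $r_0=O(a)$, so $\Delta\ge cKh\,(h/a)^{\sigma-1}$. The claim follows because $h/a\ge K/n$.
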